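# Convergence of a Stochastic Adjustment Rule: An Elementary Proof and a Correction

Claude

*Autonomous unpublished manuscript*

*The convergence theorem of Barta and Varaiya for a stochastic adjustment rule confined to a compact set is examined from first principles. Under their conditions, one Gronwall estimate shows that almost every path tends either to the equilibrium or to the boundary. If each disturbance is independent of the current state, the boundary is excluded however the process is returned to the set, and their theorem follows in full. For dependent disturbances it is excluded under a mild condition on the return map, which nearest-point projection satisfies. An example shows that the theorem is false if both provisos are dropped.*

## 1. Introduction

Barta and Varaiya [1] study firms which revise their prices while they are still learning about demand. Their convergence results rest on one abstract theorem, T2.1 of [1], which they deduce from two theorems and a remark in a 134-page report of Ljung [2]. Later proofs of results of this type commonly construct a Lyapunov function by a converse stability theorem [3], or extract a limit from the interpolated process and identify the equation it solves [4, 5].

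The purpose of this article is to give a short, self-contained proof which needs neither device. The hypotheses say that the disturbances average out at any *fixed* state. We therefore evaluate them along a piecewise constant approximation to the mean trajectory, as is customary in the theory of averaging [9, 10]. A single induction then shows both that the process follows this trajectory and that it does not meet the constraint. Consequently every path converges unless it tends to the boundary.

That last possibility exposes an ambiguity. In [1] a point leaving the admissible set may be returned to it by *any* map, and the next disturbance is said not to depend on the current state. If this means stochastic independence, the theorem is true exactly as stated, and we prove it. If it means only that the disturbances are exogenous, as the serially dependent applications in [1] require, the theorem is false as printed. In that case we prove it under an additional condition on the return map, with no further condition on the disturbances.

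Section 2 states the result and gives the main argument. Section 3 treats the boundary, and Section 4 details the relation to earlier work.

## 2. The Adjustment Rule and Its Convergence

The instruments of all the firms form a vector $v_t$ in a compact set $B\subset R^d$. Given random disturbances $\xi_t$, abbreviate the direction of adjustment $z_t(v,\xi_{t+1})$ to $f_t(v)$. The rule is

$$x_{t+1}=v_t+\gamma_t f_t(v_t),\qquad v_{t+1}=[x_{t+1}]^B,\qquad v_0\in B. \tag{2.1}$$

The *return map* $[\ ]^B$ is any map of $R^d$ into $B$ which fixes the points of $B$. All maps are taken to be measurable. As in [1], the means $Z_t(v)=Ef_t(v)$ are assumed to converge to a limit $Z(v)$ for each $v\in B$. The mean dynamics are

$$\dot v=Z(v). \tag{2.2}$$

With $k_t=k_t(\xi_{t+1})$ as in (C2b) below, define the estimates

$$\zeta_{t+1}(v)=\zeta_t(v)+\gamma_t\big(f_t(v)-\zeta_t(v)\big),\qquad r_{t+1}=r_t+\gamma_t(k_t-r_t), \tag{2.3}$$

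starting from $\zeta_0=0$, $r_0=0$. The conditions of [1] are as follows.

**(C1)** The constants $\gamma_t$ satisfy $0\le\gamma_t\le1$, $\gamma_t\to0$ and $\sum\gamma_t=\infty$.

**(C2a)** For each $v\in B$, $\zeta_t(v)\to Z(v)$ a.s.

**(C2b)** On an open set containing $B$, $f_t$ has Lipschitz constant $k_t$, and $r_t$ tends a.s. to a constant $r$.

**(C3a)** $B=\{v\mid\beta(v)\le b\}$ with $\beta$ twice continuously differentiable, and $E[f_t(v)'\beta_{vv}(u)f_t(v)]$ is bounded above uniformly in $t$ and $u,v\in B$.

**(C3b)** $\beta_v(v)'Z(v)<0$ on $\partial B$.

**(C3c)** Equation (2.2) has an asymptotically stable equilibrium $v^*$ which attracts every point of an open set containing $B$.

We shall also refer to two alternative provisos.

**(I)** For each $t$, $\xi_{t+1}$ is independent of $v_t$.

**(R)** There are $L,\delta_0>0$ such that $|[x]^B-x|\le L\operatorname{dist}(x,B)$ whenever $x$ and $[x]^B$ both lie within $\delta_0$ of $\partial B$.

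**T2.1.** *Let (C1)–(C3) hold.*

*(a) Almost surely, either $v_t\to v^*$ or $\operatorname{dist}(v_t,\partial B)\to0$.*

*(b) If (I) holds, then $v_t\to v^*$ a.s., whatever the return map.*

*(c) If (R) holds, then $v_t\to v^*$ a.s., whether or not (I) holds.*

Proviso (I) does not ask that $\xi_{t+1}$ be independent of the whole past. Proviso (R) holds for nearest-point projection, even if $B$ is not convex, and for every Lipschitz return map. It also holds for every map which sends the complement of $B$ into a compact subset of its interior.

We prove (a) here and deduce (b) and (c) in Section 3. Put

$$\tau(s,t)=\sum_{s\le i<t}\gamma_i .$$

Sums without limits run over $s\le i<t$. The first lemma records what learning provides.

**L2.1.** *$Z$ has Lipschitz constant $r$ on $B$. On almost every path there are numbers $\varepsilon_s\to0$ such that, for all $s\le t$ and $v\in B$,*

$$\Big|\sum\gamma_i\big(f_i(v)-Z(v)\big)\Big|\le(2+\tau(s,t))\varepsilon_s,\qquad \Big|\sum\gamma_i(k_i-r)\Big|\le(2+\tau(s,t))\varepsilon_s. \tag{2.4}$$

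*Proof.* By (2.3) and induction, $\zeta_t$ has Lipschitz constant $r_t$. Passing to the limit at any two points gives the first assertion. Almost surely $r_t\to r$ and $\zeta_t\to Z$ on a countable dense subset of $B$. The Lipschitz constants being bounded, this convergence is uniform on $B$. Hence

$$\varepsilon_s=\sup_{i\ge s}\Big(\max_B|\zeta_i-Z|+|r_i-r|\Big)\to0 .$$

Now sum the identity $\gamma_i(f_i-Z)=\zeta_{i+1}-\zeta_i+\gamma_i(\zeta_i-Z)$ and its counterpart for $k_i$. ∎

Let $\varphi_\sigma(u)$ be the solution of (2.2) at time $\sigma$ starting from $u$, and let $M=\max_B|Z|$. The next lemma is standard.

**L2.2.** *The interior of $B$ contains $v^*$, and solutions starting in the interior stay there. As $\sigma\to\infty$, $\varphi_\sigma(u)\to v^*$ uniformly on compact subsets of the interior.*

*Proof.* See Appendix A.1.

For the rest of this section fix a path on which (2.4) holds.

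**L2.3.** *Let $K\subset\operatorname{int}B$ be compact and let $T,\delta>0$. For all sufficiently large $s$, if $v_s\in K$ then*

$$|v_t-\varphi_{\tau(s,t)}(v_s)|\le\delta\quad\text{whenever } t\ge s,\ \tau(s,t)\le T.$$

*Proof.* The set $\{\varphi_\sigma(u)\mid u\in K,\ 0\le\sigma\le T\}$ is compact and interior to $B$. Decrease $\delta$ so that all points within $\delta$ of this set lie in $B$. Put $C=1+M+2rMT$ and choose $0<h\le1$ with $(Ce^{rT+1}+M)h\le\delta$. Let $s$ be so large that $\gamma_i\le h$ for $i\ge s$ and $(T/h+1)(2+T)\varepsilon_s\le h$. Define

$$y(\sigma)=\varphi_\sigma(v_s),\qquad y_i=y\big(h\lfloor\tau(s,i)/h\rfloor\big).$$

Consider any $t\ge s$ with $\tau(s,t)\le T$. For $\tau(s,i)\le\sigma\le\tau(s,i+1)$ we have $|y(\sigma)-y_i|\le2Mh$. Integrating (2.2) therefore gives

$$\Big|v_s+\sum\gamma_iZ(y_i)-y_t\Big|\le 2rMTh+Mh .$$

The indices $s\le i<t$ split into at most $T/h+1$ runs on each of which $y_i$ is constant. By (2.4) on each run, replacing $Z$ by $f_i$ changes the sum by at most $h$ in total. Using also the second part of (2.4), we obtain

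$$\Big|v_s+\sum\gamma_if_i(y_i)-y_t\Big|\le Ch,\qquad \sum\gamma_ik_i\le rT+1. \tag{2.5}$$

Let $G_t=\prod_{s\le i<t}(1+\gamma_ik_i)$, so that $G_t=1+\sum\gamma_ik_iG_i\le e^{rT+1}$. We show by induction on $t$ that $|v_t-y_t|\le ChG_t$ and that $v_i=x_i$ for $s<i\le t$. This is clear for $t=s$. If it holds at all earlier indices, then $x_t=v_s+\sum\gamma_if_i(v_i)$, and (2.5) gives

$$|x_t-y_t|\le Ch+\sum\gamma_ik_i|v_i-y_i|\le ChG_t\le\delta .$$

Thus $x_t\in B$ and $v_t=x_t$, which completes the induction. Since $|y_t-y(\tau(s,t))|\le Mh$, the lemma follows from the choice of $h$. ∎

*Proof of T2.1(a).* Suppose $\operatorname{dist}(v_t,\partial B)$ does not tend to zero. Then some compact neighborhood $K\subset\operatorname{int}B$ of $v^*$ contains $v_t$ for infinitely many $t$. Let $\delta$ be so small that the closed ball $U$ of radius $2\delta$ about $v^*$ lies in $K$. By L2.2, choose $T\ge1$ such that $|\varphi_\sigma(u)-v^*|\le\delta$ for $u\in K$ and $\sigma\ge T$. By L2.3 with horizon $3T$, there is an $s_0$ with $v_{s_0}\in K$ such that

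$$s\ge s_0,\quad v_s\in K,\quad T\le\tau(s,t)\le3T\quad\Longrightarrow\quad v_t\in U. \tag{2.6}$$

It follows by induction that $v_t\in U$ whenever $\tau(s_0,t)\ge T$. Indeed, if $\tau(s_0,t)\le3T$, apply (2.6) with $s=s_0$. Otherwise, since $\gamma_i\le T$, there is an $s$ with $T\le\tau(s,t)\le2T$. Then $\tau(s_0,s)\ge T$, so $v_s\in U\subset K$ and (2.6) applies again. As $\delta$ is arbitrarily small, $v_t\to v^*$. ∎

## 3. Behavior at the Boundary

It remains to decide whether the event $F=\{\operatorname{dist}(v_t,\partial B)\to0\}$ can have positive probability. We use three facts of elementary calculus.

**L3.1.** *There are positive constants $Q,C_1,c_1$ such that*

*(i) $E|f_t(v)|^2\le Q$ for all $t$ and $v\in B$;*

*(ii) $\beta([x]^B)\le\beta(v)+\beta_v(v)'(x-v)+C_1|x-v|^2$ for all $v\in B$ and $x\in R^d$;*

*(iii) $\beta(x)-b\ge c_1\operatorname{dist}(x,B)$ for all $x\notin B$ sufficiently near $\partial B$.*

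*Proof.* See Appendix A.2.

### 3.1 *Disturbances Independent of the State*

The return map never increases $\beta$, and near the boundary the mean drift decreases it. We show that this is incompatible with $P(F)>0$.

*Proof of T2.1(b).* For large $t$ write $A_t[a_i]=\tau(0,t)^{-1}\sum_{0\le i<t}\gamma_ia_i$. By (I) and L3.1(i), $E|f_i(v_i)|^2\le Q$. Apply L3.1(ii) to each step of (2.1), sum, and take expectations. Since $\beta$ is bounded on $B$ and $A_t[\gamma_i]\to0$,

$$\liminf_t EA_t[\beta_v(v_i)'f_i(v_i)]\ge0. \tag{3.1}$$

To replace $f_i$ by $Z$ here, fix $h>0$ and round $v_i$ to a point $u_i$ of a fixed finite subset of $B$, with $|u_i-v_i|\le h$. By (I), $E|f_i(u_i)|^2\le Q$ and $E[f_i(u_i)\mid v_i]=Z_i(u_i)$. Because the subset is finite,

$$|Z_i(u_i)-Z(v_i)|\le rh+o(1),$$

where the $o(1)$ is not random.

The averages $D_t=A_t[\,|f_i(v_i)-f_i(u_i)|\,]$ satisfy $ED_t^2\le4Q$, so they are uniformly integrable. Also $D_t\le hA_t[k_i]$, and $A_t[k_i]\to r$ a.s. by (2.4). Hence $\limsup ED_t\le rh$.

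Thus replacing $f_i$ by $Z$ alters the expectation in (3.1) by at most $2rh\max_B|\beta_v|+o(1)$, and $h$ is arbitrary. With $g=\beta_v'Z$ we conclude that $\liminf EA_t[g(v_i)]\ge0$.

The function $g$ is continuous on $B$, vanishes at $v^*$, and is at most some $-c<0$ on $\partial B$. Fatou's lemma and part (a) now give

$$0\le E\limsup_t A_t[g(v_i)]\le-cP(F).$$

So $P(F)=0$. ∎

### 3.2 *Regular Return Maps*

Under (R), the drift and the return map both push inward at a definite angle, so their effects cannot cancel.

*Proof of T2.1(c).* Suppose a path satisfying (2.4) belongs to $F$. Then $\beta(v_t)\to b$. By (2.4) for a single step, $x_t-v_{t-1}\to0$. Put $p_t=v_t-x_t$. For large $t$, (R) gives

$$|p_t|\le L\operatorname{dist}(x_t,B)\le L|x_t-v_{t-1}|\to0 .$$

By L3.1(iii) and (C3b), there is therefore a $c>0$ such that, for all large $t$,

$$\beta(v_t)-\beta(x_t)\le-2c|p_t|,\qquad \beta_v(v_t)'Z(v_t)\le-c. \tag{3.2}$$

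Let $h>0$ be small. Choose $s$ so large that, for $i\ge s$, (3.2) holds and each of $\varepsilon_i$, $\gamma_i$, $|p_i|$, $|v_{i+1}-v_i|$ and $b-\beta(v_i)$ is at most $h^2$. Let $t>s$ be the first index for which

$$\tau(s,t)+|v_t-v_s|\ge h. \tag{3.3}$$

Write $\tau=\tau(s,t)\le2h$ and $n=\beta_v(v_s)$. The constants implied by $O(\cdot)$ below do not depend on $h$ or $s$. Since $|f_i(v_i)-f_i(v_s)|\le hk_i$ for $s\le i<t$, (2.4) yields

$$v_t-v_s=\tau Z(v_s)+\sum p_{i+1}+O(h^2). \tag{3.4}$$

For $s<i\le t$, both $v_i$ and $x_i$ are within $3h$ of $v_s$. Hence, for small $h$,

$$n'p_i\le\beta(v_i)-\beta(x_i)+O(h)|p_i|\le-c|p_i|.$$

Moreover $n'(v_t-v_s)=\beta(v_t)-\beta(v_s)+O(h^2)=O(h^2)$. Multiplying (3.4) by $n'$ thus gives

$$c\Big(\tau+\sum|p_{i+1}|\Big)=O(h^2).$$

By (3.4) again, $\tau+|v_t-v_s|=O(h^2)$. This contradicts (3.3) when $h$ is small. Hence $P(F)=0$, and (a) finishes the proof. ∎

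### 3.3 *A Process Which Stays on the Boundary*

**T3.1.** *Conditions (C1)–(C3) alone do not imply $v_t\to v^*$ a.s., even if the disturbances are bounded and stationary, with $\xi_s,\xi_t$ independent for $|t-s|\ge2$.*

*Proof.* Take $B=[-1,1]$, $\beta(v)=v^2$, $b=1$, $\gamma_t=(t+1)^{-1}$, $z_t(v,\xi)=\xi-v$ and $v_0=1$. Let $\eta_0,\eta_1,\dots$ be independent fair signs, and set

$$\xi_{t+1}=\begin{cases}2\eta_t&\text{if }\eta_{t+1}=\eta_t,\\ \sqrt2\,\eta_t&\text{if }\eta_{t+1}=-\eta_t.\end{cases}$$

These disturbances have the stated properties and mean zero, so $Z(v)=-v$ and $v^*=0$. Here $\zeta_t(v)=t^{-1}(\xi_1+\dots+\xi_t)-v$. Condition (C2a) follows from the strong law, applied separately to the even and odd terms. The other conditions are immediate, with $k_t=1$.

For $|x|>1$, let $[x]^B=\operatorname{sgn}x$ if $x$ is rational and $[x]^B=-\operatorname{sgn}x$ otherwise. Suppose $v_t=\eta_t$. If $\eta_{t+1}=\eta_t$, then $x_{t+1}=\eta_t(1+\gamma_t)$ is rational. Otherwise $x_{t+1}=\eta_t(1+(\sqrt2-1)\gamma_t)$ is irrational. In both cases $v_{t+1}=\eta_{t+1}$. Thus $|v_t|=1$ for all $t$ on the event $\eta_0=1$, which has probability $\tfrac12$. ∎

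## 4. Conclusions and Relation to Earlier Work

Away from the boundary, convergence needs only a telescoping identity, a Gronwall induction and the stability of (2.2). The moment bound in (C3a) and the provisos (I) and (R) serve only to exclude paths which tend to the boundary. We have not assumed that $\gamma_t$ is monotone or square summable, that $k_t$ is integrable, or that $B$ is convex. Note that (C3a) and (C3b) force $\partial B$ to be smooth, so nothing is asserted here about sets with corners.

The conditions, including the use of (2.3), come from Ljung [2] by way of [1]. We have not seen the report [2], and T3.1 concerns only the statement printed in [1]. The expected-drift argument of Section 3.1 is a familiar one, and is presumably the use for which (C3a) was designed. Ljung's journal article [3] combines a local estimate with a converse Lyapunov theorem. Its projection result returns the process to a smaller interior set, a case included in (R).

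Kushner and Clark [4] and Kushner and Yin [5] prove equicontinuity of the interpolated process and its reflection terms, extract subsequential limits, and identify a projected differential equation. Their method also covers mean fields which point outward, which ours does not. Its equicontinuity step takes some work: Borowski and Miasojedow [6] report a gap at that step in [5] and fill it for rectangles. Liu, Chen and Zhang [11] use the Arzelà–Ascoli theorem under hypotheses close to (C2), chiefly to prove boundedness of an unconstrained process. The proof above requires no limiting process and no projected equation.

The closest arguments are the Gronwall comparisons of Benaïm [7] and Borkar [8], which also use the idea of restarting the comparison as in (2.6). Their basic estimates start from a bound on the accumulated noise *along the iterates*. Condition (C2) does not directly supply that bound, and deriving it requires a preliminary estimate of how fast the iterates move, complicated here by the jumps of the return map. L2.3 omits that stage, because the speed of the mean trajectory is known beforehand.

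The device which permits this is not new. Placing the oscillating term on the averaged solution is standard in averaging theory; see Dumas, Ellison and Vogt [10, Section 4.1.2] for maps. Freezing the slow variable on short intervals is also classical; see Khasminskii [9]. What is offered here is their use in a complete proof under (C1)–(C3), together with the alternative in T2.1(a), the two ways of resolving it, and the counterexample.

## Appendix

### A.1. *Proof of L2.2*

On $\partial B$ we have $\beta=b$. If a solution starting in the interior reached $\partial B$ for the first time, the derivative of $\beta$ along it would be nonnegative at that time, contrary to (C3b). Such solutions therefore stay in the interior. Since $Z$ is Lipschitz there, they exist for all positive time and depend continuously on their starting points.

The interior is nonempty because $\beta_v\ne0$ on $\partial B$. So $v^*\in B$ by (C3c), and $v^*\notin\partial B$ because $Z(v^*)=0$.

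Given $\delta>0$, stability provides an open neighborhood $W$ of $v^*$ from which solutions stay within $\delta$ of $v^*$. The open sets $\{u\in\operatorname{int}B\mid\varphi_\sigma(u)\in W\}$, $\sigma\ge0$, cover any compact $K\subset\operatorname{int}B$. Take a finite subcover. After the largest of its times, all solutions from $K$ are within $\delta$ of $v^*$. ∎

### A.2. *Proof of L3.1*

(i) Since $\beta_v\neq0$ on $\partial B$, we have $\beta<b$ somewhere in $B$. For small $\lambda>0$, the minimum of $\beta(v)-\lambda|v|^2$ over $B$ is therefore attained at an interior point $u$. There $w'\beta_{vv}(u)w\ge2\lambda|w|^2$ for all $w$, and (C3a) at this $u$ gives (i). In [1] the moment bound is written separately for each firm's block of $f_t$. The same argument bounds the second moment of each block, so the two forms of (C3a) are equivalent.

(ii) We always have $\beta([x]^B)\le\beta(x)$, since either $[x]^B=x$ or $\beta([x]^B)\le b<\beta(x)$. For $|x-v|\le1$ the assertion then follows from Taylor's formula. For $|x-v|>1$ it follows from the boundedness of $\beta$ and $\beta_v$ on $B$.

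(iii) Near $\partial B$ we have $|\beta_v|\ge m$ for some $m>0$. For $x\notin B$ near $\partial B$, the number $a=2(\beta(x)-b)/m$ is positive and small, and

$$\beta\Big(x-a\frac{\beta_v(x)}{|\beta_v(x)|}\Big)\le\beta(x)-ma+O(a^2)=b-\tfrac12ma+O(a^2)\le b .$$

Hence $\operatorname{dist}(x,B)\le a$, and we may take $c_1=m/2$. ∎
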